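# The Limits of Delegating Estimation to a Biased Researcher

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a randomized experiment, requiring unbiasedness lets us use a researcher's expertise without inheriting his preferences. Most estimation problems offer no unbiased estimator. I determine how much can then be learned, under the best possible rules, from an informed researcher who wants a large estimate. First, for any bounded estimand in any model with bounded likelihood ratios, I characterize the optimal risk up to constant factors in risk and sample size. Estimation can be delegated at a given polynomial rate if and only if overstatements can be detected at that rate. Second, I derive the optimal rate for the average treatment effect in an observational study with $q$ covariates. Efficient estimation is possible if either the propensity score or the outcome regressions have more than $q/4$ derivatives, and root-$n$ estimation is impossible if both have fewer. Third, I show that two researchers with opposite biases attain the first-best rate with no smoothness at all.

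Keywords: delegation, observational studies, specification searches, minimax rates, double robustness, adversarial collaboration.

## Introduction

The researchers who know most about an empirical question often have a stake in the answer. In a randomized experiment, this conflict can be managed. Spiess (2024) shows that a designer can fix the bias of the estimator and leave everything else to an investigator, who then uses what he knows to reduce the variance. This solution rests on randomization, which supplies many unbiased estimators. An observational study, where specification searches are a greater concern (Leamer, 1983), supplies none. The investigator's knowledge is now needed to remove bias, and the choices that let him remove it also let him add it. This article determines how much of that knowledge can still be used.

In Section 1, I take the game of Spiess (2024) to a general statistical model. I keep his leading example of misalignment, an investigator who wants the estimate to exceed the truth by some unknown amount. The designer may use any mechanism without transfers.

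First, in Section 2, I solve the designer's problem. She should cap the bias of the estimator. My main result characterizes the resulting risk by how well a single distribution can be imitated by a mixture of distributions with lower values of the estimand. I also show that incentives alone impose the Cramér–Rao bound, even if the investigator knows the estimand exactly.

Second, in Section 3, I find the optimal rate for the average treatment effect under unconfoundedness. It is attained by a doubly robust estimator that is reduced by a penalty for lack of fit. Without an investigator, root-$n$ estimation with $q$ covariates requires the *average* smoothness of the propensity score and the outcome regressions to reach $q/4$ (Robins et al., 2009). With a biased investigator, the threshold applies to the *larger* of the two. Without smoothness, no mechanism is uniformly consistent, however much he knows.

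Third, in Section 4, I show that a second investigator with the opposite bias removes this limit. Each investigator controls one half of a doubly robust estimator, and can move the estimate in his direction only by predicting well.

This article belongs to a literature that treats statistical analysis as a principal–agent problem (Spiess, 2024; Bates et al., 2022; Jagadeesan and Viviano, 2025). Spiess (2024), who builds on Frankel (2014), names observational data as an open direction. Caps are familiar from the theory of delegation (Holmström, 1984), where worst-case criteria are the subject of recent work (He et al., 2026). The link between truthful reports and supporting hyperplanes goes back at least to Savage (1971). In my setting the principal has data of her own, and the estimate is the only reward she can offer.

The closest work outside economics concerns verification with untrusted provers. Chiesa and Gur (2018) let a prover describe a distribution that a verifier then tests, and Canetti et al. (2025) study two competing provers. Such protocols guarantee accuracy when a prover is honest. I bound the mean-squared error at the report that a self-interested investigator actually chooses. That opposed interests can elicit information is an idea of Milgrom and Roberts (1986) and Dewatripont and Tirole (1999).

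Finally, I draw on the theory of functional estimation. My modulus is a one-sided version of the bound of Barankin (1949), and it plays the role for delegation that composite testing problems play for estimation in Donoho and Liu (1991). The penalty uses second-order U-statistics, as do Robins et al. (2008) and the bias tests of Liu et al. (2020). The lower-bound constructions follow Ingster and Suslina (2003) and Robins et al. (2009). I am not aware of an earlier characterization of delegated risk in general models, or of earlier optimal rates for delegation in observational studies.

## 1 Setup

### 1.1 Target Parameter and Preferences

The data $z_1,\dots,z_n$ are independent draws from a distribution $P$ in a known model $\mathcal P$. The target is $\tau_P\in[-1,1]$. An estimator $\hat\tau$ may be randomized, and has a finite second moment under every $P\in\mathcal P$. I write

$$\mathrm{Bias}_P(\hat\tau)=\mathrm E_P[\hat\tau]-\tau_P,\qquad \mathrm{MSE}_P(\hat\tau)=\mathrm E_P[(\hat\tau-\tau_P)^2].$$

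The designer wants a small mean-squared error. The investigator's risk is

$$\mathrm E_P[(\hat\tau-\tau_P-\delta)^2]=\mathrm{MSE}_P(\hat\tau)-2\delta\,\mathrm{Bias}_P(\hat\tau)+\delta^2 \tag{1}$$

for some $\delta\in[0,\infty)$ that the designer does not know.

Until Section 3.3, the investigator knows $P$. An aligned investigator could then report the truth, so all remaining risk is a cost of misalignment. Lower bounds for this case also apply to the worst case over any class of investigator priors that contains the point masses.

### 1.2 Mechanism Structure

The designer commits to a nonempty menu $\mathcal C$ of estimators. The investigator picks one, and the data are then drawn. This formulation covers interactive protocols, including those that show him some or all of the data. Each of his strategies in such a protocol induces a randomized estimator, and these estimators form a menu.

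Let $r^2(\mathcal C;P,\delta)$ be the designer's mean-squared error at his choice. Formally, it is the limit as $\varepsilon\downarrow0$ of the supremum of $\mathrm{MSE}_P$ over estimators in $\mathcal C$ that minimize (1) up to $\varepsilon$.

**Definition 1** (Delegation risk). *The risk of a menu and the delegation risk are*

$$R(\mathcal C)=\sup_{P\in\mathcal P,\ \delta\ge0}r(\mathcal C;P,\delta),\qquad R_n=\inf_{\mathcal C}R(\mathcal C).$$

Since a menu may consist of one estimator, $R_n$ is at most the usual minimax root mean-squared error.

## 2 Designer's Solution

### 2.1 Capping the Bias

Fixing the bias is useful only if many estimators share the same bias. On a finite sample space, a model that contains an open subset of the simplex has at most one symmetric estimator with a given expectation function (Halmos, 1946). This is the situation in an observational study, where fixing the bias leaves nothing to delegate. Against an investigator who wants a large estimate, an inequality takes its place:

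$$\mathcal C^{\le\beta}=\{\hat\tau:\ \mathrm{Bias}_Q(\hat\tau)\le\beta_Q\text{ for all }Q\in\mathcal P\}.$$

**Proposition 1** (Bias caps are optimal). *For a menu $\mathcal C$, let $\beta_P=\sup_{\hat\tau\in\mathcal C}\mathrm{Bias}_P(\hat\tau)$. Then $|\beta_P|\le R(\mathcal C)$. If $\beta$ is finite, then*

$$R(\mathcal C)^2=\sup_P\ \lim_{\varepsilon\downarrow0}\ \inf\{\mathrm{MSE}_P(\hat\tau):\hat\tau\in\mathcal C,\ \mathrm{Bias}_P(\hat\tau)\ge\beta_P-\varepsilon\}, \tag{2}$$

*and $R(\mathcal C^{\le\beta})\le R(\mathcal C)$.*

In the worst case, the investigator exhausts the cap and then minimizes variance. The estimator he picks may be badly biased downward at distributions that he knows to be false. This freedom is what makes his knowledge useful.

### 2.2 Characterization of the Delegation Risk

For $P\in\mathcal P$ and a finitely supported distribution $\Pi$ on $\mathcal P$, let $\Lambda_\Pi$ be the density of $\int Q^n\,d\Pi(Q)$ with respect to $P^n$. Write $\|\Lambda_\Pi\|$ for its $L^2(P^n)$ norm, which is infinite if the density does not exist. Define the *overstatement modulus*

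$$b_n=\sup_{P,\Pi}\ \frac{\tau_P-\int\tau_Q\,d\Pi(Q)}{\|\Lambda_\Pi\|}. \tag{3}$$

The modulus is large if investigators with low values $\tau_Q$ can all claim the same $P$, and their data look on average like data from $P$. My main result says that this is the only obstacle to delegation.

**Assumption 1** (Bounded likelihood ratios). *There is a constant $B$ such that $Q\ll P$ and $dQ/dP\le B$ for all $P,Q\in\mathcal P$.*

This assumption concerns a single observation. It requires no convexity of the model, no bound on its dimension, and no regularity of the estimand.

**Theorem 1** (Delegation risk). *In every model, $R_n\ge b_n/2$. Under Assumption 1, with $K=\lceil4B^8\rceil$,*

$$R_{2Kn}\le21\,b_n\qquad\text{for all }n.$$

The upper bound is the harder part. A natural attempt is to ask for $P$, test the claim, and report a low value after a rejection. But the investigator may then shade his claim and accept a small chance of rejection, and the designer pays for each rejection in squared error. The mechanism has to keep the variance small at his best response.

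My construction divides the range of the estimand into steps of height $8b_n$. For each step, I take the largest power with which a valid test can show that the estimand lies above it. A smoothed sum of these powers defines the cap. Products of tests from two halves of the sample then give, for each $P$, an estimator that respects the cap everywhere, meets it at $P$, and has standard deviation of order $b_n$ under $P$.

**Remark 1.** *The lower bound does not depend on unbounded misalignment. If estimates must lie in $[-1,1]$, then $\sup_P r(\mathcal C;P,\delta)\ge b_n/6$ for every menu and each fixed $\delta\ge2$.*

The theorem can be restated in terms of detection. Let $\omega_n$ be the infimum of all $t>0$ with the following property. For every $P$ there is a test $\varphi\in[0,1]$ of $n$ observations with $\mathrm E_P[\varphi]\ge7/8$, and with $\mathrm E_Q[\varphi]\le1/8$ whenever $\tau_Q\le\tau_P-t$.

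**Corollary 1** (Delegation and detection). *Under Assumption 1, for every $\gamma>0$, $R_n=O(n^{-\gamma})$ if and only if $\omega_n=O(n^{-\gamma})$.*

A designer working alone has to separate all distributions with high values of the estimand from all those with low values. A biased investigator reduces the first set to a single point, and leaves the second as it is.

### 2.3 An Efficiency Bound from Incentives

In regular problems, the lower bound has an exact constant.

**Proposition 2** (Cramér–Rao bound for delegation). *Suppose that $\mathcal P$ contains $dP_t=(1+tg)\,dP$ for small $|t|$, where $g$ is bounded and $\mathrm E_P[g^2]>0$. Suppose that $t\mapsto\tau_{P_t}$ has derivative $\dot\tau$ at zero. Then any sequence of menus satisfies*

$$\lim_{\varepsilon\downarrow0}\ \liminf_{n\to\infty}\ \sup_{|t|\le\varepsilon,\ \delta\ge0}n\,r^2(\mathcal C_n;P_t,\delta)\ \ge\ \frac{\dot\tau^2}{\mathrm E_P[g^2]}.$$

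Hence no mechanism beats the semiparametric efficiency bound on a neighborhood, although the investigator knows $\tau_P$. In an experiment, an informed investigator who is restricted to unbiased estimators attains that bound. The restriction of Spiess (2024) is therefore first-order optimal even against the narrow preferences in (1).

## 3 Solution for Observational Studies

### 3.1 Optimal Rate

Now let $z=(y,d,x)$, with outcome $y\in[0,1]$, treatment $d\in\{0,1\}$, and covariates $x\in[0,1]^q$. Write $e(x)=e_1(x)=P(d=1|x)$, $e_0=1-e_1$, and $m_a(x)=\mathrm E[y|d=a,x]$. Under unconfoundedness, the average treatment effect is $\tau_P=\mathrm E_P[m_1(x)-m_0(x)]$.

I call a function $s$-smooth if it lies in the Hölder ball of order $s>0$ and a fixed radius $C_H\ge1$. That is, its derivatives up to order $\lceil s\rceil-1$ are bounded by $C_H$, and those of the highest order are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $C_H$.

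**Assumption 2** (Observational model). *Fix $\eta\in(0,1/4]$. The model consists of all $P$ for which $x$ has a density with values in $[\eta,1/\eta]$, $e$ is $s_e$-smooth with values in $[\eta,1-\eta]$, and $m_0,m_1$ are $s_m$-smooth.*

The covariate density need not be known or smooth. Write $\bar s=\max(s_e,s_m)$ and $\underline s=\min(s_e,s_m)$, and let $V_P$ be the efficiency bound of Hahn (1998). In this section $n\ge2$, and constants depend only on $(q,s_e,s_m,C_H,\eta)$.

**Theorem 2** (Delegation in observational studies). *Under Assumption 2,*

$$R_n\asymp\begin{cases}n^{-1/2},&\bar s>q/4,\\[2pt] n^{-2(s_e+s_m)/(4\underline s+q)},&\bar s<q/4,\end{cases}$$

*and $n^{-1/2}\lesssim R_n\lesssim n^{-1/2}\log n$ if $\bar s=q/4$. The menu (4) below attains the upper bounds. If $\bar s>q/4$, it satisfies*

$$\sup_{\delta\ge0}r(\mathcal C;P,\delta)\le\sqrt{V_P/n}+o(n^{-1/2})\quad\text{uniformly in }P.$$

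*If the smoothness requirements are dropped, then $\inf_nR_n>0$.*

Without an investigator, no estimator converges faster than $n^{-2(s_e+s_m)/(2s_e+2s_m+q)}$ (Robins et al., 2009). Below the threshold, the two exponents agree when $s_e=s_m$, and delegation gives a strictly larger exponent otherwise. With very rough outcome regressions, delegation halves the smoothness required of the propensity score, from about $q/2$ to $q/4$. The last statement of the theorem shows that the curse of dimensionality of Robins and Ritov (1997) survives even an investigator who knows the answer.

### 3.2 A Penalized Doubly Robust Estimator

The investigator reports a triple $f=(\hat e,\hat m_0,\hat m_1)$ from the set $\mathcal F$ of triples that obey the same range and smoothness restrictions as the true triple $f_P$. Write $\hat e_1=\hat e$ and $\hat e_0=1-\hat e$. The report defines four residuals,

$$\rho_{a,e}(z)=\frac{1\{d=a\}}{\hat e_a(x)}-1,\qquad\rho_{a,m}(z)=1\{d=a\}(y-\hat m_a(x)),\qquad a\in\{0,1\},$$

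and the doubly robust score of Robins et al. (1994),

$$\Gamma_f(z)=\sum_{a\in\{0,1\}}(2a-1)\Big(\hat m_a(x)+\frac{\rho_{a,m}(z)}{\hat e_a(x)}\Big).$$

Let $H_j$ be the orthogonal projection in $L^2([0,1]^q)$ onto piecewise polynomials of degree below $\lceil\bar s\rceil$ on the $2^{jq}$ dyadic cubes. I identify it with its kernel. Set

$$j_0=\Big\lceil\frac{2\log_2n}{4\bar s+q}\Big\rceil,\quad J=\Big\lceil\frac{2\log_2n}{4\underline s+q}\Big\rceil,\quad\sigma_j=\frac{2^{jq/4}}{\sqrt n},\quad\lambda_j=\frac{2^{-j\bar s}}{\sigma_j},\quad H=\sum_{j=j_0}^J\lambda_jH_j.$$

The menu consists of the estimators

$$\hat\tau_f=\frac1n\sum_{i=1}^n\Gamma_f(z_i)-\kappa\hat\ell_f,\qquad\hat\ell_f=\sum_\rho\frac1{n(n-1)}\sum_{i\ne k}\rho(z_i)H(x_i,x_k)\rho(z_k), \tag{4}$$

for $f\in\mathcal F$. The outer sum runs over the four residuals, and $\kappa$ is a constant fixed in the appendix.

The penalty has mean zero at the true report. Elsewhere its mean exceeds any bias that the report creates, up to a multiple of

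$$r_n=\sum_{j=j_0}^J2^{-j\bar s}\sigma_j.$$

An investigator who wants a large estimate therefore wants models that fit.

### 3.3 Imperfect Knowledge and Other Motives

The same menu works when the investigator has only a prior $\pi$ over $P$ and minimizes the $\pi$-average of (1). The prior may be his posterior after exploring a separate training sample. I measure his uncertainty by $\varsigma^2=\inf_{f\in\mathcal F}\mathrm E_\pi\|f-f_P\|^2$, where the squared norm sums the three squared $L^2$ norms. Let $\hat\tau^*=\frac1n\sum_i\Gamma_{f_P}(z_i)$ be the infeasible efficient estimator, and let $\xi_n=r_n+2^{-j_0\underline s}/\sqrt n$.

**Proposition 3** (Robustness of the menu). *Under Assumption 2:*

1. *For every prior $\pi$ and every $\delta\ge1$, any optimal report $\hat f$ satisfies $\mathrm E_\pi|\hat\tau_{\hat f}-\hat\tau^*|\lesssim\varsigma^2+\xi_n$.*
2. *For every $P$ and every report $f$, with $Z_f=\frac1n\sum_i\Gamma_f(z_i)-\mathrm E_P[\Gamma_f]$, we have $\mathrm E_P[(\hat\tau_f-\tau_P-Z_f)_+]\lesssim r_n$.*

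If $\bar s>q/4$, then $\xi_n=o(n^{-1/2})$. By the first part, the chosen estimator is then efficient whenever $\varsigma=o(n^{-1/4})$. By the second, the usual one-sided lower confidence bound is asymptotically valid for any sequence of reports with $\mathrm{Var}(\Gamma_f)$ bounded away from zero. This includes the reports of an investigator who cares only about significance.

## 4 Implementation with Two Investigators

I now drop all smoothness and density conditions and allow any covariate space. Only $y\in[0,1]$ and overlap, $e\in[\eta,1-\eta]$, remain. By Theorem 2, one investigator cannot deliver uniform consistency here.

Write $m(d,x)=m_d(x)$, $\alpha(d,x)=(2d-1)/e_d(x)$, and $\|\cdot\|_P$ for the $L^2(P)$ norm. By polarization,

$$\tau_P=\mathrm E_P[m\alpha]=\tfrac14\|f_P^+\|_P^2-\tfrac14\|f_P^-\|_P^2,\qquad f_P^\pm=m\pm\alpha.$$

A good prediction of either function certifies that its norm is large. I therefore assign the first term to a proponent, who wants a large estimate, and the second to a skeptic, who wants a small one. They simultaneously report functions $f^+$ and $f^-$ of $(d,x)$, each bounded by $1+1/\eta$ in absolute value. The estimate is

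$$\hat\tau=\frac1n\sum_{i=1}^n\big(S_+(f^+;z_i)-S_-(f^-;z_i)\big), \tag{5}$$

where

$$S_\pm(f;z)=\tfrac14\big(2yf(d,x)\pm2(f(1,x)-f(0,x))-f(d,x)^2\big).$$

This is the doubly robust estimator with regression $(f^++f^-)/2$ and weights $(f^+-f^-)/2$. The scores combine least squares with the Riesz loss of Chernozhukov et al. (2022). Double robustness has also been given a saddle-point interpretation in off-policy evaluation (Tang et al., 2020). What matters here is that this parametrization separates the two investigators' problems.

The investigators share a prior and receive arbitrary private signals, which may include a training sample. Given $P$, the estimation sample is independent of the signals. Suppose that each could use his signal to form a report with $\mathrm E\|f^\pm-f_P^\pm\|_P^2\le\varsigma^2$. The proponent maximizes $\mathrm E[u_+(\hat\tau)]$ and the skeptic minimizes $\mathrm E[u_-(\hat\tau)]$. The functions $u_\pm$ may depend on $P$, and have slopes in $[1,A]$ on the range of the estimate.

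**Theorem 3** (Opposed investigators attain the first-best rate).

1. *If $u_\pm(t)=t$, then minimizing $\mathrm E\|f^\pm-f_P^\pm\|_P^2$ is a dominant strategy for each investigator.*
2. *In general, suppose that each investigator plays a best response to some strategy of the other. Then, for a constant $C$ that depends only on $(\eta,A)$,*
$$\mathrm E|\hat\tau-\hat\tau^*|\le C(\varsigma^2+1/n).$$
3. *Let $x\in[0,1]^q$. There is $c>0$ such that, for all $n$ and all $\varsigma\in[n^{-1/2},1]$, some prior has uncertainty at most $\varsigma^2$ without any signals, and yet every estimator $\tilde\tau$ has $\mathrm E|\tilde\tau-\tau_P|\ge c(\varsigma^2+n^{-1/2})$.*

The second part covers every equilibrium, and does not require correct beliefs about the opponent's strategy. It gives efficiency when $\varsigma=o(n^{-1/4})$, and an error of order at most $\varsigma^2+n^{-1/2}$ in general. The third part is a version of the structure-agnostic bound of Balakrishnan et al. (2023). It shows that aligned investigators with the same information could not guarantee a better rate.

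## Conclusion

A researcher who wants a large estimate can be relied on to the extent that his overstatements can be detected. Randomization makes detection easy, which explains why flexible pre-analysis plans work in experiments. In observational studies, enough smoothness in one nuisance function can take the place of randomization, and so can an opposed researcher.

Several limits remain. The upper bound in Theorem 1 assumes a fully informed investigator, and its mechanism is not meant for computation. The menu in Section 3 requires known smoothness bounds, and the rate at $\bar s=q/4$ is determined only up to a logarithm. The mechanism in Section 4 assumes that the investigators do not collude. Throughout, the designer knows the direction of each bias, and none of these mechanisms verifies unconfoundedness.

## Appendix

**Proof of Proposition 1.** When $\beta_P$ is finite, write $v_P$ for the limit in (2). Note that $\beta_P^2\le v_P$.

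Suppose that $\beta_P$ and $v_P$ are finite. Some sequence in $\mathcal C$ has $(\mathrm{Bias}_P,\mathrm{MSE}_P)\to(\beta_P,v_P)$. By (1), every $\varepsilon$-optimal choice satisfies

$$\mathrm{MSE}_P(\hat\tau)\le v_P+2\delta(\mathrm{Bias}_P(\hat\tau)-\beta_P)+\varepsilon\le v_P+\varepsilon.$$

Hence $r^2(\mathcal C;P,\delta)\le v_P$ for all $\delta$.

Conversely, suppose that $R=R(\mathcal C)<\infty$. For each integer $\delta\ge1$, take a $(1/\delta)$-optimal choice $\hat\tau_\delta$ with $\mathrm{MSE}_P(\hat\tau_\delta)\le R^2+1/\delta$. For any fixed $\hat\tau\in\mathcal C$, (1) gives

$$\mathrm{Bias}_P(\hat\tau_\delta)\ge\mathrm{Bias}_P(\hat\tau)-\frac{\mathrm{MSE}_P(\hat\tau)+1}{2\delta}.$$

Thus $\mathrm{Bias}_P(\hat\tau_\delta)\to\beta_P$ as $\delta\to\infty$. It follows that $\beta_P$ is finite and $\beta_P^2\le v_P\le R^2$. This proves the first claim and (2).

Finally, $\mathcal C^{\le\beta}$ contains $\mathcal C$ and has the same function $\beta$. By (2), its risk is no larger. ∎

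The next two lemmas are technical tools that turn a large second moment into a test. I claim no novelty for them. The induction is the usual tensorization argument for reverse hypercontractive inequalities (see Mossel et al., 2013).

**Lemma 1.** *Let $G$ be a function of $n$ observations that is bounded away from zero and infinity. Suppose that changing one argument changes $G$ by a factor of at most $D$. Let $K\ge4D^2$, let $z_{ik}$ for $i\le n$ and $k\le K$ be independent draws from $Q$, and set*

$$\bar G=K^{-n}\sum_{k_1,\dots,k_n}G(z_{1k_1},\dots,z_{nk_n}).$$

*Then $\mathrm E[1/\bar G]\le(\mathrm E\sqrt G)^{-2}$.*

*Proof.* For $n=1$, normalize $\mathrm E[G]=1$, so that $G\in[1/D,D]$, and let $V=\mathrm{Var}(G)$. The identity $1/t=1-(t-1)+(t-1)^2/t$ gives $\mathrm E[1/\bar G]\le1+DV/K$. The identity

$$\sqrt t=1+\frac{t-1}2-\frac{(t-1)^2}{2(1+\sqrt t)^2}$$

gives $\mathrm E\sqrt G\le1-V/(8D)$. Hence $(\mathrm E\sqrt G)^{-2}\ge1+V/(4D)\ge1+DV/K$.

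For $n>1$, define $G'(u)=\big(\int\sqrt{G(u,w)}\,dQ(w)\big)^2$. This function of $n-1$ observations satisfies the same hypotheses. Let $\tilde G(w)$ be the average of $G(z_{1k_1},\dots,z_{n-1,k_{n-1}},w)$ over $k_1,\dots,k_{n-1}$. Conditional on the first $n-1$ rows, the case $n=1$ bounds the expectation of $1/\bar G$ by $(\int\tilde G^{1/2}dQ)^{-2}$. The map $F\mapsto(\int F^{1/2}dQ)^2$ is concave, so $(\int\tilde G^{1/2}dQ)^2\ge\overline{G'}$. By induction,

$$\mathrm E[1/\bar G]\le\mathrm E[1/\overline{G'}]\le(\mathrm E\sqrt{G'})^{-2}=(\mathrm E\sqrt G)^{-2}.\qquad∎$$

**Lemma 2.** *Under Assumption 1, let $K=\lceil4B^8\rceil$. For every $P$ and $t>0$ there is a test $\varphi$ of $Kn$ observations with $\mathrm E_P[1-\varphi]\le8b_n^2/t^2$, and with $\mathrm E_Q[\varphi]\le1/8$ whenever $\tau_Q\le\tau_P-t$.*

*Proof.* If no such $Q$ exists, take $\varphi=1$. Otherwise, consider the likelihood ratios $L_Q=\prod_{i\le n}(dQ/dP)(z_i)$ of these $Q$, using versions with $dQ/dP\in[1/B,B]$ everywhere. Let $\Lambda$ be the element of smallest norm in their closed convex hull in $L^2(P^n)$, and let $\nu=\|\Lambda\|^2$. By (3), $\nu\ge t^2/b_n^2$. By the projection inequality, $\mathrm E_Q[\Lambda]=\langle L_Q,\Lambda\rangle\ge\nu$ for each such $Q$.

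Some sequence of finite mixtures converges to $\Lambda$ almost surely, and I take its pointwise upper limit as the version of $\Lambda$. Changing one argument then changes $\Lambda$ by a factor of at most $B^2$. So Lemma 1 applies to $G=\Lambda^2$ with $D=B^4$.

Let $\varphi=1\{\bar G<\nu^2/8\}$. We have $\mathrm E_P[\bar G]=\nu$ and $\mathrm E_Q[1/\bar G]\le\nu^{-2}$. Markov's inequality gives $\mathrm E_P[1-\varphi]\le8/\nu$ and $\mathrm E_Q[\varphi]\le1/8$. ∎

**Proof of Theorem 1.**

*Lower bound.* Take a menu with finite risk $R$, and fix $P$ and $\Pi$ with $\|\Lambda_\Pi\|<\infty$. For any $\varepsilon>0$, some $\hat\tau$ in the menu has $\mathrm{MSE}_P(\hat\tau)\le(R+\varepsilon)^2$. By Proposition 1, its bias is at most $R$ at every $Q$. Therefore

$$R+\int\tau_Q\,d\Pi\ \ge\ \tau_P+\mathrm E_P[\Lambda_\Pi(\hat\tau-\tau_P)]\ \ge\ \tau_P-(R+\varepsilon)\|\Lambda_\Pi\|.$$

Since $\|\Lambda_\Pi\|\ge1$, we obtain $b_n\le2R$.

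*The cap.* If $b_n=0$, then $\tau$ is constant under Assumption 1, and there is nothing to prove. Otherwise let $h=8b_n$. For each integer $j$, let $\Phi_j$ be the set of tests of $Kn$ observations with $\mathrm E_Q[\varphi]\le1/8$ whenever $\tau_Q\le jh$. Define

$$F_j(P)=\max_{\varphi\in\Phi_j}\mathrm E_P[\varphi].$$

The maximum is attained because $\Phi_j$ is weak-* compact in $L^\infty(P^{Kn})$. By definition, and by Lemma 2 with $t=lh$ for integers $l\ge1$,

$$F_j(P)\le\frac18\ \text{ if }\tau_P\le jh,\qquad1-F_j(P)\le\frac1{8l^2}\ \text{ if }\tau_P\ge(j+l)h. \tag{6}$$

Let $\psi$ equal $0$ below $1/8$ and $1$ above $7/8$. In between, let $\psi(t)=\frac{32}9(t-\frac18)^2$ for $t\le1/2$ and $\psi(t)=1-\frac{32}9(\frac78-t)^2$ for $t\ge1/2$. Then $0\le\psi'\le8/3$, and

$$\psi(t+u)\ge\psi(t)+\psi'(t)u-4u^2\quad\text{for all }t,u. \tag{7}$$

With $j_-=\lfloor-1/h\rfloor$, define

$$U(P)=h\Big(j_-+\sum_{j\ge j_-}\psi(F_j(P))\Big).$$

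Let $k=\lfloor\tau_P/h\rfloor$. By (6), the terms with $j<k$ equal one and those with $j>k$ equal zero. Hence $|U(P)-\tau_P|\le h$.

*The menu.* Given $P$, choose $\varphi_j\in\Phi_j$ attaining $F_j(P)$ for $j_-\le j\le k$. Split the $2Kn$ observations into halves. Let $T_j$ and $T_j'$ be the values of $\varphi_j-F_j(P)$ on the two halves, and set

$$\hat\tau_P=U(P)+h\,\psi'(F_k(P))\,T_k-4h\sum_{j=j_-}^kT_jT_j'.$$

The menu is $\{\hat\tau_P:P\in\mathcal P\}$.

*Incentives.* For any $Q$, let $u_j=\mathrm E_Q[\varphi_j]-F_j(P)$. The halves are independent, so $\mathrm E_Q[T_jT_j']=u_j^2$. Also $\psi'(F_j(P))=0$ for $j<k$. By (7),

$$\begin{aligned}\mathrm E_Q[\hat\tau_P]&=h\Big(j_-+\sum_{j=j_-}^k\big(\psi(F_j(P))+\psi'(F_j(P))u_j-4u_j^2\big)\Big)\\&\le h\Big(j_-+\sum_{j=j_-}^k\psi(\mathrm E_Q[\varphi_j])\Big)\le U(Q).\end{aligned}$$

The last step uses $\mathrm E_Q[\varphi_j]\le F_j(Q)$ and that $\psi$ is nonnegative and nondecreasing. Equality holds throughout for $Q=P$. So the largest bias available at $P$ is $\beta_P=U(P)-\tau_P$, and $\hat\tau_P$ attains it.

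*Risk.* Under $P$, the $L^2$ norm of $T_k$ is at most $1/2$, and that of $T_jT_j'$ equals $\mathrm{Var}_P(\varphi_j)$. This variance is at most $1/4$ for $j=k$. By (6), it is at most $1/(8l^2)$ for $j=k-l$. So $\sum_jT_jT_j'$ has norm at most $1/4+\pi^2/48<1/2$. This sum and $T_k$ have mean zero and are uncorrelated. Hence

$$\mathrm{MSE}_P(\hat\tau_P)\le h^2\big(1+\tfrac{16}9+4\big)\le(21b_n)^2.$$

Formula (2) completes the proof. ∎

**Proof of Remark 1.** Take any $R>\sup_Pr(\mathcal C;P,\delta)$, and let $G(t)=2\delta t-t^2$. Fix $P$ and some $\hat\tau\in\mathcal C$ with $\mathrm{MSE}_P(\hat\tau)\le R^2$. An investigator who knows $Q$ maximizes the expectation of $G$ evaluated at the estimation error, and his value is at most $2\delta R$. So $\mathrm E_Q[G(\hat\tau-\tau_Q)]\le2\delta R$.

The function $G$ is $4\delta$-Lipschitz on $[-2,2]$, and $G(t)\ge\delta t$ on $[0,2]$. Hence $\tau_P-\tau_Q\le2R+4\,\mathrm E_Q|\hat\tau-\tau_P|$. Averaging over $\Pi$ bounds the numerator in (3) by $6R\|\Lambda_\Pi\|$. ∎

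**Proof of Corollary 1.** Both $R_n$ and $\omega_n$ are nonincreasing in $n$. Lemma 2 and Theorem 1 give $\omega_{Kn}\le8b_n\le16R_n$, which proves one direction.

For the other, suppose that $\omega_N<CN^{-\gamma}$ for all $N$, with $C\ge2$. Fix $P$ and $\Pi$. For $l\in\{1,\dots,n\}$, let $t_l=C(2l/n)^\gamma$. Form $l$ batches of size $\lfloor n/l\rfloor\ge n/(2l)$, and apply the test for separation $t_l$ to each. Let $E_l$ be the event that the average of these tests is below $1/2$.

Hoeffding's inequality gives $P^n(E_l)\le\exp(-l/4)$. Markov's inequality gives $Q^n(E_l)\ge3/4$ whenever $\tau_P-\tau_Q\ge t_l$. By Cauchy–Schwarz,

$$\Pi(\tau_P-\tau_Q\ge t_l)\le\tfrac43\|\Lambda_\Pi\|\exp(-l/8).$$

Since $t_n>2$,

$$\int(\tau_P-\tau_Q)\,d\Pi\le t_1+\tfrac43\|\Lambda_\Pi\|\sum_{l<n}t_{l+1}\exp(-l/8)\lesssim n^{-\gamma}\|\Lambda_\Pi\|.$$

So $b_n=O(n^{-\gamma})$, and Theorem 1 applies. ∎

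**Proof of Proposition 2.** Fix a small $\varepsilon$. Let $R$ be the risk of $\mathcal C_n$ on the submodel $\{P_t:|t|\le\varepsilon\}$, which we may assume finite. Let $U(t)=\sup_{\hat\tau\in\mathcal C_n}\mathrm E_{P_t}[\hat\tau]$. By Proposition 1, $|U(t)-\tau_{P_t}|\le R$. Moreover, $U(t)$ is approached by estimators whose variance under $P_t$ is at most $R^2$ in the limit.

The chi-square divergence of $P_{t'}$ from $P_t$ is at most $(t'-t)^2I_\varepsilon$, where $I_\varepsilon=\mathrm E_P[g^2]/(1-\varepsilon\|g\|_\infty)$. Evaluating those estimators under $P_{t'}$ and applying Cauchy–Schwarz gives

$$U(t)-U(t')\le R\big((1+(t'-t)^2I_\varepsilon)^n-1\big)^{1/2}.$$

Summing over ever finer partitions gives $|U(\varepsilon)-U(-\varepsilon)|\le2\varepsilon R\sqrt{nI_\varepsilon}$. Hence

$$|\tau_{P_\varepsilon}-\tau_{P_{-\varepsilon}}|\le2R\big(1+\varepsilon\sqrt{nI_\varepsilon}\big).$$

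Let $n\to\infty$ and then $\varepsilon\downarrow0$. ∎

In the proofs for Section 3, norms and inner products of functions of $x$ refer to Lebesgue measure. The definitions imply

$$\lambda_{j_0}\asymp1,\qquad\sum_{j=j_0}^J\lambda_j\lesssim1,\qquad2^{-J\underline s}\le\sigma_J,\qquad r_n=\sum_{j=j_0}^J\lambda_j\sigma_j^2\gtrsim\frac1n.$$

**Lemma 3** (Properties of the penalty). *Let $\ell=\ell_P(f)=\mathrm E_P[\hat\ell_f]$. Uniformly over $P\in\mathcal P$ and $f\in\mathcal F$:*

1. *$0\le\ell\lesssim\|f-f_P\|^2\lesssim\ell+2^{-2j_0\underline s}$.*
2. *$|\mathrm E_P[\Gamma_f]-\tau_P|\le C_0(\ell+r_n)$ for a constant $C_0$.*
3. *$\mathrm{Var}_P(\hat\ell_f)\lesssim\ell/n+r_n^2$.*

*Proof.* Let $w_a$ be $e_a$ times the covariate density, so that $w_a\in[\eta^2,1/\eta]$. Define the errors $\Delta_{a,e}=1/\hat e_a-1/e_a$ and $\Delta_{a,m}=m_a-\hat m_a$. They have bounded Hölder norms of orders $s_e$ and $s_m$. For each residual, $\mathrm E[\rho|x]$ times the covariate density equals the corresponding $\Delta w_a$. Direct calculation gives

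$$\ell=\sum_\rho\sum_{j=j_0}^J\lambda_j\|H_j(\Delta w_a)\|^2,\qquad\mathrm E_P[\Gamma_f]-\tau_P=\sum_a(2a-1)\int\Delta_{a,e}\Delta_{a,m}w_a.$$

Fix an arm and write $w=w_a$. By Taylor approximation, an error $\Delta$ of smoothness $s\le\bar s$ satisfies $\|\Delta-H_j\Delta\|\lesssim2^{-js}$. Since

$$\eta^2\|\Delta\|^2\le\langle\Delta,\Delta w\rangle=\langle H_j\Delta,H_j(\Delta w)\rangle+\langle\Delta-H_j\Delta,\Delta w\rangle,$$

we obtain, without any smoothness of $w$,

$$\|\Delta\|\lesssim\|H_j(\Delta w)\|+2^{-js}. \tag{8}$$

The first claim follows from $\sum_j\lambda_j\lesssim1$ and from (8) at $j=j_0$.

For the second, let $\Delta$ be the error of smoothness $\bar s$ in the given arm, and $\Delta'$ the other one. Let $t_j=\|H_j(\Delta'w)\|$. The projections are nested, so

$$\int\Delta\Delta'w=\langle H_{j_0}\Delta,H_{j_0}(\Delta'w)\rangle+\sum_{j=j_0+1}^J\langle(H_j-H_{j-1})\Delta,H_j(\Delta'w)\rangle+\langle\Delta-H_J\Delta,\Delta'w\rangle.$$

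Apply (8) to $\Delta$ at $j_0$ in the first term, and to $\Delta'$ at $J$ in the last. This gives

$$\Big|\int\Delta\Delta'w\Big|\lesssim\|H_{j_0}(\Delta w)\|\,t_{j_0}+\sum_{j=j_0}^J2^{-j\bar s}t_j+2^{-J\bar s}2^{-J\underline s}.$$

The first term is $O(\ell)$ because $\lambda_{j_0}\asymp1$. The sum is $O(\ell+r_n)$ because $2\cdot2^{-j\bar s}t_j\le\lambda_jt_j^2+2^{-j\bar s}\sigma_j$. The last term is at most $r_n$.

For the third claim, note that the residuals and the density are bounded. Hoeffding's variance formula bounds the variance of each U-statistic by a constant times

$$\|H(\Delta w)\|^2/n+\|H\|_{\mathrm{HS}}^2/n^2,$$

where $\|\cdot\|_{\mathrm{HS}}$ is the Hilbert–Schmidt norm. The operator $H$ is positive semidefinite with bounded norm, so $\|H(\Delta w)\|^2\lesssim\langle\Delta w,H(\Delta w)\rangle\le\ell$. The rank of $H_j$ is $O(2^{jq})$, so $\|H\|_{\mathrm{HS}}\lesssim\sum_j\lambda_j2^{jq/2}=nr_n$. ∎

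**Proof of Theorem 2.**

*Upper bound.* Set $\kappa=2C_0$. By Lemma 3,

$$-C_0(r_n+3\ell)\le\mathrm{Bias}_P(\hat\tau_f)\le C_0(r_n-\ell), \tag{9}$$

and the bias is zero at $f=f_P$. Moreover, $\mathrm{Var}_P(\Gamma_f-\Gamma_{f_P})\lesssim\|f-f_P\|^2$. Combining this with (9), Lemma 3, and $\sqrt{\ell/n}\le\ell+1/n$ gives

$$\big(\mathrm E_P[(\hat\tau_f-\hat\tau^*)^2]\big)^{1/2}\lesssim\ell_P(f)+\xi_n. \tag{10}$$

Consider an $\varepsilon$-optimal report $f$. If its bias is nonnegative, then $\ell\le r_n$ by (9). If its bias is negative, comparison with the true report in (1) gives $\mathrm{MSE}_P(\hat\tau_f)\le\mathrm{MSE}_P(\hat\tau_{f_P})+\varepsilon$. The estimator $\hat\tau^*$ is unbiased with variance $V_P/n\lesssim1/n$. In both cases, (10) therefore yields

$$r(\mathcal C;P,\delta)\le\sqrt{V_P/n}+O(\xi_n).$$

It remains to evaluate $r_n=n^{-1/2}\sum_{j=j_0}^J2^{j(q/4-\bar s)}$, since $\xi_n=r_n+o(n^{-1/2})$.

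- If $\bar s>q/4$, the first term dominates and $r_n\asymp n^{-4\bar s/(4\bar s+q)}=o(n^{-1/2})$.
- If $\bar s<q/4$, the last term dominates and $r_n\asymp n^{-2(s_e+s_m)/(4\underline s+q)}$.
- If $\bar s=q/4$, then $r_n\lesssim n^{-1/2}\log n$.

*Lower bound.* Let $P$ have uniform covariates, binary outcomes, and $e=m_0=m_1=1/2$. Changing $m_1$ to $1/2-1/(4\sqrt n)$ gives a likelihood ratio of bounded norm. Hence $b_n\gtrsim n^{-1/2}$.

Next, fix a nonzero smooth function $\zeta$, supported in the interior of the unit cube, with $|\zeta|\le1$ and $\int\zeta=0$. For an integer $k$ and signs $\theta=(\theta_l)$ indexed by $l\in\{0,\dots,k-1\}^q$, let $\zeta_\theta(x)=\sum_l\theta_l\zeta(kx-l)$. For $c_e,c_m\in(0,1/8]$, obtain $Q_\theta$ from $P$ by setting

$$e=\frac12+c_e\zeta_\theta,\qquad m_1=\frac12+\frac{c_m\zeta_\theta}{1+2c_e\zeta_\theta}.$$

Then

$$\tau_P-\tau_{Q_\theta}=2c_ec_m\int\frac{\zeta_\theta^2}{1+2c_e\zeta_\theta}\ge c_ec_m\|\zeta\|^2, \tag{11}$$

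and $dQ_\theta/dP=1+2\zeta_\theta(x)\big(c_e(2d-1)+c_md(2y-1)\big)$. Let $\Pi$ be uniform over the signs. With independent copies $\theta,\theta'$,

$$\|\Lambda_\Pi\|^2=\mathrm E\Big[\Big(1+\frac{(4c_e^2+2c_m^2)\|\zeta\|^2}{k^q}\sum_l\theta_l\theta_l'\Big)^n\Big]\le\exp\Big(\frac{n^2(4c_e^2+2c_m^2)^2}{2k^q}\Big). \tag{12}$$

Take $k=\lceil n^{2/(4\underline s+q)}\rceil$, $c_e=ck^{-s_e}$, and $c_m=ck^{-s_m}$. The derivatives of each order of $\pm\zeta/(1\pm2c_e\zeta)$ are bounded uniformly in $c_e\le1/8$. So every $Q_\theta$ satisfies Assumption 2 if the constant $c$ is small enough. The right side of (12) is bounded, and (11) gives $b_n\gtrsim n^{-2(s_e+s_m)/(4\underline s+q)}$.

Without smoothness requirements, take $c_e=c_m=1/8$ and let $k\to\infty$. This gives $b_n\ge\|\zeta\|^2/64$ for all $n$. In each case, $R_n\ge b_n/2$ by the part of Theorem 1 that does not use Assumption 1. ∎

**Proof of Proposition 3.** For any $f\in\mathcal F$, optimality of $\hat f$ and $\delta\ge1$ imply

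$$\mathrm E_\pi[\mathrm{Bias}_P(\hat\tau_{\hat f})]\ge\mathrm E_\pi[\mathrm{Bias}_P(\hat\tau_f)]-\tfrac12\mathrm E_\pi[\mathrm{MSE}_P(\hat\tau_f)].$$

Since $\ell$ and $\xi_n$ are bounded and $1/n\lesssim\xi_n$, (10) gives $\mathrm{MSE}_P(\hat\tau_f)\lesssim\ell_P(f)+\xi_n$. Applying (9) to both sides then gives

$$\mathrm E_\pi[\ell_P(\hat f)]\lesssim\mathrm E_\pi[\ell_P(f)]+\xi_n.$$

Taking the infimum over $f$ and using Lemma 3 bounds the left side by a multiple of $\varsigma^2+\xi_n$. The first claim now follows from (10).

For the second, let $X=\hat\ell_f-\ell$. By (9) and the inequality $2|X|\le(\ell+r_n)+X^2/(\ell+r_n)$,

$$\hat\tau_f-\tau_P-Z_f\le C_0(r_n-\ell)+2C_0|X|\le2C_0r_n+\frac{C_0X^2}{\ell+r_n}.$$

By Lemma 3, the right side has expectation $O(r_n+1/n)=O(r_n)$. ∎

**Proof of Theorem 3.** For bounded $f$, we have $\mathrm E_P[yf]=\mathrm E_P[mf]$ and $\mathrm E_P[f(1,x)-f(0,x)]=\mathrm E_P[\alpha f]$. Hence

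$$\mathrm E_P[S_\pm(f;z)]=\tfrac14\|f_P^\pm\|_P^2-\tfrac14\|f-f_P^\pm\|_P^2.$$

Define

$$W_\pm(f)=\frac1n\sum_i\big(S_\pm(f_P^\pm;z_i)-S_\pm(f;z_i)\big),\qquad D_\pm(f)=\|f-f_P^\pm\|_P.$$

At the true reports, (5) equals $\hat\tau^*$. Therefore

$$\hat\tau=\hat\tau^*-W_+(f^+)+W_-(f^-),\qquad\mathrm E_P[W_\pm(f)]=D_\pm(f)^2/4. \tag{13}$$

This proves the first part.

For the second, I drop the subscript $\pm$ and write $N=\max(-W,0)$. By boundedness and overlap, $\mathrm{Var}_P(W)\le C_1D^2/n$, where $C_1$ depends only on $\eta$. For any $\mu>0$ we have $N\le(W-\mu)^2/(4\mu)$. Taking $\mu=D^2/4$ gives

$$\mathrm E_P[N]\le C_1/n.$$

This also holds for $D=0$, where $W=0$ almost surely.

Fix any strategy of the opponent, and consider an investigator's utility loss from reporting $f$ in place of his true function. By (13) and the slope bounds, this loss lies between $W-AN$ and $A(W+N)$. Its expectation therefore lies between

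$$\mathrm E[D^2]/4-AC_1/n\qquad\text{and}\qquad A\big(\mathrm E[D^2]/4+C_1/n\big).$$

He has a strategy with $\mathrm E[D^2]\le\varsigma^2$, so any best response satisfies $\mathrm E[D^2]\le A\varsigma^2+8AC_1/n$. This quantity depends only on his own strategy. Since $|W|=W+2N$, we get $\mathrm E|W_\pm|\lesssim\varsigma^2+1/n$, and (13) gives the claim.

For the third part, use the construction in (11)–(12) with $c_e=c_m=c'\varsigma$. For a small constant $c'$, every $f_{Q_\theta}^\pm$ is uniformly within $\varsigma$ of $f_P^\pm$. Take $k$ so large that $\|\Lambda_\Pi\|^2\le5/4$. The total variation distance between $P^n$ and the mixture is then at most $1/4$.

Consider the prior that puts half its mass on $P$ and half on $\Pi$. By (11), every estimator errs by at least $(c'\varsigma)^2\|\zeta\|^2/2$ with probability at least $3/8$. This gives a lower bound of order $\varsigma^2$.

The same argument applies to the two-point prior on $m_1=1/2$ and $m_1=1/2-1/(4\sqrt n)$. Its uncertainty is at most $1/n\le\varsigma^2$, and it gives a lower bound of order $n^{-1/2}$. The less favorable of the two priors proves the claim. ∎
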